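\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bN}{\mathbf N}
\newcommand{\bS}{\mathbf S}
\newcommand{\bL}{\mathbf\Lambda}
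\newcommand{\bP}{\mathbf\Psi}
\newcommand{\sP}{\mathsf P}
\allowdisplaybreaks

\title{Spike Variations for McKean--Vlasov SPDEs:\\ a Compactness Criterion and Sharp Remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the range of validity of the spike expansion behind the maximum principle of Chen and Stannat for McKean--Vlasov SPDEs. The coefficients are bounded and Lipschitz together with their first two derivatives in state and law, and measurable in time and control. In this class, the remainder is $o(\e)$ for all spikes of length $\e$ if and only if the semigroup is compact. The same condition decides whether the maximum principle characterizes first-order stationarity. For every noncompact semigroup we construct a problem in which the second Lions derivative contributes at first order. This contradicts their key estimate, but we show that their maximum principle remains true. For the Dirichlet heat equation in dimension $d$, the worst-case remainder, averaged over the position of the spike, has exact order $\e^{3/2}$ for $d=1$, $\e^{3/2}|\log\e|^{1/2}$ for $d=2$, and $\e^{1+2/(d+2)}$ for $d\ge3$.
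\end{abstract}

\noindent{\bf 2010 Mathematics Subject Classification}. 93E20, 60H15

\medskip
\noindent{\bf Key Words:} Stochastic maximum principle, Spike variation, McKean--Vlasov equation, Lions derivative, Compact semigroup

\section{Introduction}

We study spike variations for the controlled McKean--Vlasov equation
\begin{equation}\label{state}
\begin{cases}
dX(t)=AX(t)dt+a(t,X(t),\mathcal L(X(t)),u(t))dt+b(t,X(t),\mathcal L(X(t)),u(t))dW(t),\\
X(0)=X_0\in L^2_{\mathcal F_0}(\Omega;H),
\end{cases}
\end{equation}
with the cost
\begin{equation}\label{cost}
\cJ(u)=\E\Big(\int_0^Tf(t,X(t),\mathcal L(X(t)),u(t))dt+h(X(T),\mathcal L(X(T)))\Big).
\end{equation}
Here $H$ and $\tilde H\ne\{0\}$ are separable real Hilbert spaces, $A$ generates a $C_0$-semigroup $S$ on $H$, and $W$ is a cylindrical Wiener process on $\tilde H$. The filtration satisfies the usual conditions and is otherwise arbitrary. The set $\cU$ of controls consists of the progressively measurable processes with values in a separable metric space $U$.

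Given $\bar u,u\in\cU$ and a measurable set $E\subset[0,T]$, let $u^E$ equal $u$ on $E$ and $\bar u$ elsewhere. Peng's method \cite{Peng} rests on the expansion
\begin{equation}\label{expansion}
\cJ(u^E)-\cJ(\bar u)=\E\int_E\cG(t,u(t))dt+\cR(u,E),
\end{equation}
where $\cG$, defined in \eqref{gap}, is built from the Hamiltonian and two adjoint states. The maximum principle says that $\cG\ge0$ when $\bar u$ is optimal. We take \eqref{expansion} as the definition of the remainder $\cR$ and ask how small it is.

For mean-field SDEs, Buckdahn, Djehiche and Li \cite{BDL} and Buckdahn, Li and Ma \cite{BLM} found that expectations of the first variation are of smaller order than the variation itself. The derivatives $\partial_{x\mu}$ and $\partial_{\mu\mu}$ can therefore be put into $\cR$. Spille and Stannat \cite{SS1} treat these terms by a third adjoint equation instead, an approach that extends to common noise \cite{SS2}. Guatteri, Masiero and Wessels \cite{GMW} obtain the expansion at almost every spike time for mean-field delay equations. They use the Hilbert--Schmidt structure of the lifted coefficients and leave more general cases open. For SPDEs without law dependence, see \cite{DM,FHT,LZ,SW}.

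The general problem \eqref{state}--\eqref{cost} was treated by Chen and Stannat \cite{CS}; we refer to the version of March 2026. Their Proposition 3.2 asserts that the first variation $y^\e$ along any sets $E_\e$ of measure $\e$ satisfies
\begin{equation}\label{cancel}
\int_0^T\big|\E[\phi(s)y^\e(s)]\big|^2ds=o(\e)\qquad\text{for all }\phi\in L^2_{\mathbb F}(0,T;\mathcal L(H)).
\end{equation}
From this they derive $\cR(u,E_\e)=o(\e)$, and then the maximum principle. We prove three results under their hypothesis, recalled below as {\bf (A)}. It requires only measurability in time and control.

First, \eqref{cancel} and $\cR(u,E_\e)=o(\e)$ hold for all such problems if and only if $S(t)$ is compact for every $t>0$. Without compactness, \eqref{cancel} can fail even for $\phi=\id$. The proof in \cite{CS} applies dominated convergence to a backward equation whose terminal datum contains a unit vector that depends on $\e$. In our example this vector has no convergent subsequence. The example uses a drift derivative that is strongly continuous, but not norm continuous, in the control (Remark \ref{rem-norm}). The maximum principle of \cite{CS} is nevertheless correct for every semigroup, and we give a proof that avoids \eqref{cancel}.

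Second, compactness decides whether that principle captures all first-order information about spikes. For compact semigroups, $\cG\ge0$ is equivalent to stationarity under all spike variations. For any other semigroup there are two problems with the same state equation, the same adjoint states and the same $\cG$, such that $\bar u$ is the unique optimum of the first and is not even stationary for the second.

Third, for negative self-adjoint generators with compact resolvent, we find the exact worst-case order of $\cR$ averaged over the position of the spike. This covers the heat equation of \cite[Section 6]{CS}. For noncompact semigroups the average is $o(\e)$, and no rate is possible.

The upper bounds use the tensor square of the first variation, as in \cite{Peng,SW,GMW}, and its product with an independent copy, as in \cite{SS1}. The difficulty is that the cost must be estimated in trace norm, whereas martingale cancellation takes place in Hilbert--Schmidt norm. With cylindrical noise, the It\^o correction need not even be bounded in the latter norm. We separate the two effects by a Volterra equation in the trace class.

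Section 2 states the results. Section 3 reduces $\cR$ to a linear functional of two tensor processes, and Section 4 decomposes this functional. Section 5 proves the positive results, and Section 6 constructs the examples.

\section{Mathematical setting and main results}

We write $|\cdot|$ for Hilbert norms, operator norms and Lebesgue measure, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Let $\mathcal L_2^0$ be the space of Hilbert--Schmidt operators from $\tilde H$ to $H$. Fix an orthonormal basis $(e_k)$ of $\tilde H$ and let $w_k$ be the coordinates of $W$. Tildes and hats denote independent copies. Equations are understood in the mild sense. Operator-valued maps are called measurable if they are measurable when applied to fixed vectors.

\subsection{Tensor Products}

Let $\cH=H\otimes H$ be the Hilbert tensor product and $\cH_1\subset\cH$ the trace class, with norm $|\cdot|_\tr$. Put $\|\Psi\|_\tr=(\E|\Psi|_\tr^2)^{1/2}$. A bounded bilinear map on $H\times H$ extends to a linear map on $\cH_1$ with the same norm. If $B$ is Hilbert--Schmidt, then
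\begin{equation}\label{HS}
|(B\otimes\id)\Psi|_\tr\le|B|_{\rm HS}|\Psi|,\qquad |(\id\otimes B)\Psi|_\tr\le|B|_{\rm HS}|\Psi|,\qquad\Psi\in\cH.
\end{equation}
For $G,G'\in\mathcal L_2^0$ put $G\odot G'=\sum_kGe_k\otimes G'e_k$, so that $|G\odot G'|_\tr\le|G||G'|$. Finally, $\sym(x\otimes x')=x\otimes x'+x'\otimes x$, and $\bS(t)=S(t)\otimes S(t)$ has generator $\mathbf A$.

\subsection{Mathematical Setting}

We fix $H$, $A$, $T$ and the stochastic basis. A \emph{problem} is a choice of $U,X_0,a,b,f,h$ satisfying the following assumption. It is Assumption (A) of \cite{CS}, with the uniformity of the constants made explicit. Lions derivatives are as in \cite[Section 2.1]{CS}.

\medskip
\noindent{\bf (A)} The maps $a,b,f,h$, with values in $H,\mathcal L_2^0,\mathbb R,\mathbb R$, are measurable. For each of them, $\varphi$ and the derivatives $\varphi_x$, $\varphi_\mu$, $\varphi_{xx}$, $\varphi_{x\mu}=\varphi_{\mu x}$, $\varphi_{y\mu}$, $\varphi_{\mu\mu}$ are bounded and Lipschitz in the space variables and in $\mu\in(\mathcal P_2(H),\mathcal W_2)$, uniformly in $(t,u)$.

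\medskip
Unless stated otherwise, $C$ depends only on these constants, on $T$, on $\sup_{t\le T}|S(t)|$ and on moment exponents.

Let $\bar u\in\cU$, not necessarily optimal, and from now on let $X$ be its state. We write $\varphi(t)$, $\varphi_x(t)$, etc.\ for values at $(t,X(t),\mathcal L(X(t)),\bar u(t))$. The increment of $\varphi(t)$ when $\bar u(t)$ is replaced by $v\in U$ is $\delta_v\varphi(t)$, and $\delta\varphi(t)=\delta_{u(t)}\varphi(t)$. For a random variable $x$ put
\begin{align*}
D\varphi\,x&=\varphi_xx+\tE[\varphi_\mu(\tilde X)\tilde x],\\
D^2\varphi[x]&=\varphi_{xx}[x,x]+2\tE\varphi_{x\mu}(\tilde X)[x,\tilde x]+\tE\varphi_{y\mu}(\tilde X)[\tilde x,\tilde x]+\tE\hE\varphi_{\mu\mu}(\tilde X,\hat X)[\tilde x,\hat x].
\end{align*}
The linearized equation is
\begin{equation}\label{lin}
dx=(Ax+Da\,x+F)dt+(Db\,x+G)dW,\qquad x(0)=0.
\end{equation}
The Burkholder inequality at a fixed time and Gronwall's lemma give, for $k\ge2$,
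\begin{equation}\label{basic}
\sup_s\|x(s)\|_k\le C\int_0^T\|F\|_kdt+C\Big(\int_0^T\|G\|_k^2dt\Big)^{1/2}.
\end{equation}
The process $y^\e$ in \eqref{cancel} solves \eqref{lin} with $F=0$ and $G=1_{E_\e}\delta b$, the terms $a_\mu,b_\mu$ being omitted.

We use the adjoint states of \cite{CS} only through two identities, which may also serve as their definitions. The first-order state $(p,q)$ is the square integrable progressive pair such that
\begin{equation}\label{dual}
\E\int_0^TDf\,x\,dt+\E[Dh\,x(T)]=-\E\int_0^T\big(\langle p,F\rangle+\langle q,G\rangle\big)dt
\end{equation}
for all square integrable progressive $F,G$ in \eqref{lin}. By \eqref{basic}, the function $\kappa(t)=1+\|p(t)\|_2+\|q(t)\|_2$ satisfies $\int_0^T\kappa^2dt\le C$. With $\mathbb H=\langle p,a\rangle+\langle q,b\rangle-f$, set
\[
\Lambda(t)=-\mathbb H_{xx}(t)-\tE[\widetilde{\mathbb H}_{y\mu}(t)(X(t))],\qquad
\Lambda_T=h_{xx}+\tE[\tilde h_{y\mu}(X(T))].
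\]
Let $s\mapsto\Phi(s,t)\zeta$ solve $dx=(A+a_x)x\,ds+b_xx\,dW$ with $x(t)=\zeta\in L^4_{\mathcal F_t}(\Omega;H)$. Then
\begin{equation}\label{flow}
\E\big[|\Phi(s,t)\zeta|^4\,\big|\,\mathcal F_t\big]\le C|\zeta|^4.
\end{equation}
The relaxed transposition identity with vanishing inhomogeneities gives the representation
\begin{equation}\label{P}
\langle P(t)\zeta,\zeta\rangle=-\E\Big[\int_t^T\Lambda(s)[\Phi(s,t)\zeta,\Phi(s,t)\zeta]ds+\Lambda_T[\Phi(T,t)\zeta,\Phi(T,t)\zeta]\,\Big|\,\mathcal F_t\Big]
\end{equation}
of the second-order state, familiar from \cite{DM,FHT}. We take a progressive version of $P$ and define
\begin{equation}\label{gap}
\cG(t,v)=-\delta_v\mathbb H(t)-\tfrac12\langle P(t)\delta_vb(t),\delta_vb(t)\rangle_{\mathcal L_2^0}.
\end{equation}

\begin{definition}
The control $\bar u$ satisfies the \emph{maximum condition} if, for every $u\in\cU$, $\cG(t,u(t))\ge0$ for almost every $(t,\omega)$. It is \emph{stationary} if
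\[
\liminf_{\e\to0}\ \inf_{u\in\cU,\ |E|=\e}\frac{\cJ(u^E)-\cJ(\bar u)}{\e}\ge0.
\]
\end{definition}

\subsection{Main Results}

\begin{theorem}\label{T1}
The following statements are equivalent. In (ii) and (iii), $u\in\cU$ and the sets $E_\e$ of measure $\e$ are arbitrary.
\begin{enumerate}
\item[(i)] $S(t)$ is compact for every $t>0$.
\item[(ii)] For every problem and every optimal $\bar u$, estimate \eqref{cancel} holds.
\item[(iii)] For every problem and every optimal $\bar u$, $\cR(u,E_\e)=o(\e)$.
\item[(iv)] For every problem and every $\bar u\in\cU$, $\sup_{u\in\cU,\,|E|=\e}|\cR(u,E)|=o(\e)$.
\item[(v)] For every problem, every control satisfying the maximum condition is stationary.
\end{enumerate}
\end{theorem}

If (i) fails, then $S(\tau)$ is noncompact for all small $\tau>0$, and the next theorem applies.

\begin{theorem}\label{T2}
Suppose that $S(\tau)$ is not compact, where $0<\tau\le T$. There are problems indexed by $\theta\in\{-1,1\}$, with a common state equation, and a control $\bar u$ with the following properties.
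\begin{enumerate}
\item[(a)] Along $(X,\bar u)$, the only function listed in {\bf (A)} that depends on $\theta$ is $f_{\mu\mu}$. The adjoint states and $\cG$ do not depend on $\theta$, and $\cG(t,v)>0$ for $v\ne\bar u(t)$. For $\theta=1$, $\bar u$ is the unique optimal control.
\item[(b)] For every $t_0\in[0,\tau/2)$ there are $u\in\cU$ and $c>0$ such that, for $E_\e=[t_0,t_0+\e]$ and all small $\e$,
\[
\int_0^T|\E y^\e(s)|^2ds\ge c\e,\qquad\E\int_{E_\e}\cG(t,u(t))dt=\e,\qquad\theta\,\cR(u,E_\e)\ge2\e.
\]
In particular, $\cJ(u^{E_\e})\le\cJ(\bar u)-\e$ for $\theta=-1$.
\item[(c)] For every nondecreasing function $\psi$ with $\psi(0+)=0$ there is $u\in\cU$ such that $\theta\,\cR(u,I)\ge|I|\psi(|I|)$ for all sufficiently short intervals $I\subset[0,\tau/2]$.
\end{enumerate}
\end{theorem}

For $\e\in\{T,T/2,T/3,\dots\}$, let $\mathcal I_\e$ be the partition of $[0,T]$ into intervals of length $\e$. The mean remainder is
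\[
\overline\cR_\e(\bar u,u)=\frac\e T\sum_{I\in\mathcal I_\e}|\cR(u,I)|.
\]

\begin{proposition}\label{P1}
For every semigroup, every problem and all fixed $\bar u,u\in\cU$, we have $\overline\cR_\e(\bar u,u)=o(\e)$. Every stationary control, and hence every optimal control, satisfies the maximum condition.
\end{proposition}

The statement about optimal controls is \cite[Theorem 2.1]{CS}. By Theorem \ref{T2}(c), the bound $o(\e)$ cannot be improved for any noncompact semigroup.

\begin{theorem}\label{T3}
Suppose that $Ag_i=-\lambda_ig_i$ for an orthonormal basis $(g_i)$ of $H$, with $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. For small $\e$ put
\[
\Sigma_n=\sum_{i\le n}\lambda_i^{-1},\qquad n(\e)=\max\{n:\e\lambda_n^2\Sigma_n\le1\},\qquad r_A(\e)=\e^{3/2}\,\Sigma_{n(\e)}^{1/2}.
\]
For every problem, $\sup_{\bar u,u}\overline\cR_\e(\bar u,u)\le Cr_A(\e)$, where $C$ may also depend on $\lambda_1$. Conversely, there are a problem and $c>0$ such that, for all small $\e$ with $T/\e\in\mathbb N$,
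\[
\sup\big\{\overline\cR_\e(\bar u,u):\bar u\text{ optimal},\ u\in\cU\big\}\ge c\,r_A(\e).
\]
For the Dirichlet Laplacian on a bounded smooth domain in $\mathbb R^d$,
\[
r_A(\e)\asymp
\begin{cases}
\e^{3/2},&d=1,\\
\e^{3/2}\sqrt{\log(1/\e)},&d=2,\\
\e^{1+2/(d+2)},&d\ge3.
\end{cases}
\]
\end{theorem}

\section{Variational Equations}

Let $Y=Y^E$ solve \eqref{lin} with $F=0$ and $G=1_E\delta b$. For $s\ge t$ define $\Gamma_t(s)$ by $\Gamma_t(s)e_k=\Phi(s,t)\delta b(t)e_k$. It solves a linear equation in $\mathcal L_2^0$ in which $S$, $a_x$ and $b_x$ act on each column, with unchanged norms. Thus
\begin{equation}\label{moments}
\|Y^E(s)\|_k\le C|E|^{1/2},\qquad\|\Gamma_t(s)\|_4\le C.
\end{equation}
On $\Omega\times\tilde\Omega$, with the product filtration, define the pair $\bZ^E=(Z,Z^\times)$ by
\[
Z(s)=Y(s)\otimes Y(s)-\int_{E\cap[0,s]}\Gamma_t(s)\odot\Gamma_t(s)\,dt,\qquad Z^\times(s)=Y(s)\otimes\tilde Y(s).
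\]
For pairs, $\E$ denotes expectation on the product space, and the norm is the sum of the norms of the entries. Put
\[
\Lambda^\times(t)=-2\mathbb H_{x\mu}(t)(\tilde X)-\hE[\widehat{\mathbb H}_{\mu\mu}(t)(X,\tilde X)],\qquad
\Lambda^\times_T=2h_{x\mu}(\tilde X)+\hE[\hat h_{\mu\mu}(X,\tilde X)],
\]
with the states evaluated at $t$ and at $T$, respectively. For a pair $\bP=(\Psi,\Psi^\times)$ write $\bL\bP=\Lambda\Psi+\Lambda^\times\Psi^\times$, and set
\[
\cQ(\bP)=\frac12\E\int_0^T\bL(s)\bP(s)ds+\frac12\E[\bL_T\bP(T)].
\]
We have $\|\bL(s)\|_2\le C\kappa(s)$. Moreover, $\bL_T$ is a bounded Lipschitz function of $(X(T),\tilde X(T))$. For $0<\eta\le T$, let $\bL_T^\eta$ be the same function evaluated at $(S(\eta)X(T-\eta),S(\eta)\tilde X(T-\eta))$. It is measurable at time $T-\eta$, and since $a$ and $b$ are bounded,
\begin{equation}\label{early}
\|\bL_T-\bL_T^\eta\|_2\le C\sqrt\eta.
\end{equation}

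\begin{proposition}\label{reduce}
For all $u\in\cU$ and measurable $E\subset[0,T]$,
\[
|\cR(u,E)-\cQ(\bZ^E)|\le C|E|^{1/2}\int_E\kappa\,dt.
\]
\end{proposition}

\begin{proof}
Let $\e=|E|$, let $X^E$ be the state of $u^E$, and put $\xi=X^E-X$. The Lipschitz bounds give $\|\xi(s)\|_k\le C\sqrt\e$. For $\varphi=a,b,f$, Taylor's formula along $X+\vartheta\xi$, $0\le\vartheta\le1$, yields
\[
\varphi(t,X^E,\mathcal L(X^E),u^E)-\varphi(t)=D\varphi\,\xi+\tfrac12D^2\varphi[\xi]+1_E\delta\varphi+r_\varphi,
\]
where $|r_\varphi|\le C(|\xi|^3+\|\xi\|_3^3)+C1_E(|\xi|+\|\xi\|_2)$. Hence $\|r_\varphi\|_4\le C(\e^{3/2}+\e^{1/2}1_E)$. The same holds for $h$, without the terms containing $1_E$.

Thus $\xi$ solves \eqref{lin} with $F=\frac12D^2a[\xi]+1_E\delta a+r_a$ and the analogous $G$. By \eqref{basic}, $\|\xi-Y\|_4\le C\e$, so $\|D^2\varphi[\xi]-D^2\varphi[Y]\|_2\le C\e^{3/2}$. Applying \eqref{dual} to $\xi$ and using $\kappa\ge1$, we get
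\[
\cJ(u^E)-\cJ(\bar u)=-\E\int_E\delta\mathbb H\,dt-\frac12\E\int_0^TD^2\mathbb H[Y]dt+\frac12\E D^2h[Y(T)]+O\Big(\sqrt\e\int_E\kappa\,dt\Big).
\]
After the independent copies are relabelled, the two quadratic terms equal $\cQ(Y\otimes Y,Y\otimes\tilde Y)$. Now apply \eqref{P} to $\zeta=\delta b(t)e_k$, sum over $k$ and integrate over $E$. This gives
\[
-\frac12\E\int_E\langle P\delta b,\delta b\rangle dt=\cQ(Y\otimes Y-Z,0).
\]
Subtracting the two identities proves the claim.
\end{proof}

\section{The Tensor Equations in the Trace Class}

Let $\mathbb X$ be the space of progressive $\cH_1$-valued processes, or of pairs of them, with $\int_0^T\|\Psi\|_\tr^2ds<\infty$. We call a linear operator $\mathcal V$ on $\mathbb X$ a \emph{Volterra operator} if
\[
\|\mathcal V\Psi(s)\|_\tr\le C\int_0^s\|\Psi(r)\|_\tr\,dr\qquad\text{for all }s\in[0,T].
\]
By the Neumann series, $(\id-\mathcal V)^{-1}-\id$ is then a Volterra operator with constant $Ce^{CT}$. Put $\mathbf W=(W,\tilde W)$.

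\begin{lemma}\label{split}
We have $\bZ^E=\bN^E+\mathcal V\bZ^E$, where $\mathcal V$ is a Volterra operator and $\bN^E$ solves in $\cH^2$ an equation
\begin{equation}\label{N}
\bN(s)=\int_0^s\bS(s-r)\big[(\mathsf L\bN+F^E)dr+(\mathsf M\bN+G^E)d\mathbf W\big].
\end{equation}
The linear operators $\mathsf L(r),\mathsf M(r)$ are bounded by $C$ between the $L^2$ spaces of Hilbert-valued random variables. The operators $\mathcal V,\mathsf L,\mathsf M$ do not depend on $(u,E)$, and
\begin{equation}\label{force}
\|F^E(r)\|_2+\|G^E(r)\|_2\le C|E|^{1/2}1_E(r).
\end{equation}
\end{lemma}

\begin{proof}
If $x$ is a mild solution, then $r\mapsto S(s-r)x(r)$ is an It\^o process on $[0,s]$. The It\^o product rule therefore applies to tensor products of mild solutions. It gives
\begin{align*}
dZ^\times={}&(\mathbf A+Da\otimes\id+\id\otimes Da)Z^\times dr+\big((Db\otimes\id)Z^\times+1_E\,\delta b\otimes\tilde Y\big)dW\\
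&+\big((\id\otimes Db)Z^\times+1_E\,Y\otimes\widetilde{\delta b}\big)d\tilde W,
\end{align*}
where we identify $L^2(\Omega\times\tilde\Omega;\cH)$ with $L^2(\Omega;H)\otimes L^2(\tilde\Omega;H)$. This equation is already of the form \eqref{N}.

Put $\beta_kx=(b_xx)e_k$ and $\beta_k'x=(b_\mu(\tilde X)x)e_k$. Apply the product rule to $Y\otimes Y$ and to $\Gamma_t\odot\Gamma_t$, and integrate the latter over $t\in E$ by the stochastic Fubini theorem. The two source terms $1_E\,\delta b\odot\delta b$ cancel, leaving
\begin{equation}\label{Z}
dZ=(\mathbf AZ+\mathsf KZ+\mathsf K^\times Z^\times+F)dr+\sum_k(\mathsf M_kZ+\mathsf M_k^\times Z^\times+G_k)dw_k.
\end{equation}
Here $F=1_E\sym(Db\,Y\odot\delta b)$, $G_k=1_E\sym(Y\otimes\delta b\,e_k)$, and
\begin{align*}
\mathsf M_k&=\beta_k\otimes\id+\id\otimes\beta_k,\qquad\mathsf M_k^\times Z^\times=\sym\tE[(\id\otimes\beta_k')Z^\times],\\
\mathsf K&=a_x\otimes\id+\id\otimes a_x+\sum_k\beta_k\otimes\beta_k,\\
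\mathsf K^\times Z^\times&=\sym\tE\Big[\Big(\id\otimes a_\mu(\tilde X)+\sum_k\beta_k\otimes\beta_k'\Big)Z^\times\Big]
+\tE\hE\Big[\sum_k\big(\beta_k'(\omega,\tilde\omega)\otimes\beta_k'(\omega,\hat\omega)\big)Z^\times(\tilde\omega,\hat\omega)\Big].
\end{align*}
We have $\sum_k(|\beta_kx|^2+|\beta_k'x|^2)\le C|x|^2$. Hence $(\mathsf M_k)_k$ and $(\mathsf M_k^\times)_k$ are bounded from $L^2(\cH)$ to $L^2(\ell^2(\cH))$. The same inequality, used on elementary tensors, shows that $\mathsf K$ and $\mathsf K^\times$ are bounded for $\|\cdot\|_\tr$.

Let $N$ solve \eqref{Z} with $\mathsf KZ+\mathsf K^\times Z^\times$ deleted and $N(0)=0$. Then $\bN^E=(N,Z^\times)$ satisfies \eqref{N}, and \eqref{force} follows from \eqref{moments}. Moreover,
\[
Z-N=\mathcal T_0(\mathsf KZ+\mathsf K^\times Z^\times),
\]
where $\mathcal T_0\Psi$ is the $\cH$-valued solution of $dz=(\mathbf Az+\Psi)dr+\sum_k\mathsf M_kz\,dw_k$ with $z(0)=0$. It remains to show that $\mathcal T_0$ is a Volterra operator.

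The bilinear map $(x,x')\mapsto\Phi(s,t)x\otimes\Phi(s,t)x'$ extends to a linear map $\mathbf\Phi(s,t):\cH_1\to L^2(\Omega;\cH_1)$. By \eqref{flow} and the singular value decomposition, $\E[|\mathbf\Phi(s,t)z|_\tr^2\,|\,\mathcal F_t]\le C|z|_\tr^2$. For a simple process $\Psi=\sum_j1_{B_j}z_j$, with disjoint progressive sets $B_j$, define
\[
\mathcal T\Psi(s)=\sum_j\int_0^s1_{B_j}(t)\,\mathbf\Phi(s,t)z_j\,dt.
\]
The conditional bound shows that $\mathcal T$ extends by density to a Volterra operator. The product rule and the stochastic Fubini theorem give $\mathcal T\Psi=\mathcal T_0(\Psi+\mathsf K\mathcal T\Psi)$, first for simple $\Psi$ and then on $\mathbb X$. Thus $\mathcal T_0=\mathcal T(\id+\mathsf K\mathcal T)^{-1}$ on $\mathbb X$, which is a Volterra operator.
\end{proof}

Let $\Pi$ be an orthogonal projection of finite rank in $H$. Put $\Pi^\perp=\id-\Pi$ and $\sP=\Pi^\perp\otimes\Pi^\perp$. Since $\id-\sP=\Pi\otimes\id+\Pi^\perp\otimes\Pi$, \eqref{HS} gives
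\begin{equation}\label{rank}
|(\id-\sP)\Psi|_\tr\le2(\operatorname{rank}\Pi)^{1/2}|\Psi|.
\end{equation}
On the other hand, $\|\sP\bZ^E(s)\|_\tr\le2\rho_\Pi^E(s)$, where
\begin{equation}\label{rho}
\rho_\Pi^E(s)=\|\Pi^\perp Y^E(s)\|_4^2+\int_{E\cap[0,s]}\|\Pi^\perp\Gamma_t(s)\|_4^2dt\le C|E|.
\end{equation}

\begin{corollary}\label{C1}
There is a linear functional $\ell_\Pi$ on $\mathbb X$, independent of $(u,E)$ and with norm bounded uniformly in $\Pi$, such that $\cQ_\Pi(\bP)=\ell_\Pi(\bP)+\frac12\E[\bL_T\bP(T)]$ satisfies
\[
\cQ(\bZ^E)=\cQ_\Pi(\sP\bZ^E)+\cQ_\Pi\big((\id-\sP)\bN^E\big).
\]
\end{corollary}

\begin{proof}
Put $\bP=\sP\bZ^E+(\id-\sP)\bN^E$. By Lemma \ref{split}, $\bZ^E=\bP+(\id-\sP)\mathcal V\bZ^E$. The norm of $\id-\sP$ on $\cH_1$ is at most $2$. Hence $\bZ^E=\bP+\mathcal V_\Pi\bP$ for a Volterra operator $\mathcal V_\Pi$ whose constant does not depend on $\Pi$. Take $\ell_\Pi(\bP)=\frac12\E\int_0^T\bL\bP\,ds+\cQ(\mathcal V_\Pi\bP)$.
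\end{proof}

\begin{corollary}\label{C2}
Let $\rho_{\Pi,\e}=\sum_{I\in\mathcal I_\e}\rho_\Pi^I$. There is a process
\begin{equation}\label{Nsum}
\bN(s)=\int_0^s\bS(s-r)(F'dr+G'd\mathbf W),\qquad\|F'(r)\|_2+\|G'(r)\|_2\le C\sqrt\e,
\end{equation}
such that
\begin{equation}\label{master}
\sum_{I\in\mathcal I_\e}|\cR(u,I)|\le C\Big(\sqrt\e+|\rho_{\Pi,\e}|_{L^2(0,T)}+\rho_{\Pi,\e}(T)\Big)+\cQ_\Pi\big((\id-\sP)\bN\big).
\end{equation}
\end{corollary}

\begin{proof}
Let $\bN=\sum_I\pm\bN^I$, with the signs of the numbers $\cQ_\Pi((\id-\sP)\bN^I)$. Proposition \ref{reduce} and Corollary \ref{C1} give \eqref{master}. The process $\bN$ solves \eqref{N} with forcing $\sum_I\pm(F^I,G^I)$. The intervals are disjoint, so by \eqref{force} this forcing has $L^2$ norm at most $C\sqrt\e$ at each time. Gronwall's lemma gives the same bound for $\bN$, and \eqref{Nsum} follows.
\end{proof}

\section{Proof of the Expansions}

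\subsection{Arbitrary Semigroups}

\begin{proof}[Proof of Proposition \ref{P1}]
Take finite rank projections $\Pi_j\uparrow\id$. The functions
\[
m_j(s)=\limsup_{\e\to0}\sum_{I\in\mathcal I_\e}\|\Pi_j^\perp Y^I(s)\|_4^2
\]
are uniformly bounded and decrease to a function $m$. Split $Y^I=\Pi_iY^I+\Pi_i^\perp Y^I$ on the right side of the mild equation. Since $\sum_I\|Y^I(r)\|_8^2\le C$, we obtain
\[
\sum_I\|\Pi_j^\perp Y^I(s)\|_4^2\le C\int_0^s\Big(\|\Pi_j^\perp S(s-r)\delta b(r)\|_4^2+\alpha_{ij}(s,r)^2+\sum_I\|\Pi_i^\perp Y^I(r)\|_4^2\Big)dr.
\]
Here $\alpha_{ij}(s,r)$ is the sum of $\|\Pi_j^\perp S(s-r)B(r)\Pi_i\|_8$ over $B=a_x,\,b_x,\,a_\mu(\tilde X),\,b_\mu(\tilde X)$. As $\Pi_i$ has finite rank, $\alpha_{ij}\to0$ boundedly when $j\to\infty$. Let $\e\to0$, then $j\to\infty$, then $i\to\infty$. We get $m(s)\le C\int_0^sm\,dr$ for every $s\le T$, so $m\equiv0$.

The rest of $\rho_{\Pi_j,\e}(s)$ is $\int_0^s\|\Pi_j^\perp\Gamma_t(s)\|_4^2dt$. It does not depend on $\e$ and tends to zero boundedly. By \eqref{rank} and \eqref{Nsum}, the last term of \eqref{master} is at most $C(\e\operatorname{rank}\Pi_j)^{1/2}$. Letting $\e\to0$ and then $j\to\infty$ in \eqref{master}, we conclude that $\sum_I|\cR(u,I)|\to0$.

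If $\bar u$ is stationary, summing \eqref{expansion} over $\mathcal I_\e$ now gives $\E\int_0^T\cG(t,u(t))dt\ge0$ for every $u\in\cU$. Apply this to the control that equals $u$ on $\{\cG(t,u(t))<0\}$ and $\bar u$ elsewhere. The maximum condition follows.
\end{proof}

\subsection{Compact Semigroups}

\begin{proof}[Proof of Theorem \ref{T1}]
Clearly (iv) implies (iii) and (v). By Theorem \ref{T2}, proved in Section 6, each of (ii), (iii) and (v) implies (i). We assume (i) and prove (iv) and (ii).

Fix $\eta\in(0,T)$ and choose $\Pi$ of finite rank with $|\Pi^\perp S(\eta)|\le\sqrt\eta$. Let $|E|=\e$ and
\[
\Xi(s)=\int_{E\cap[s-\eta,s]}S(s-r)\delta b(r)dW(r).
\]
Restart the equations for $Y$ and $\Gamma_t$ at time $s-\eta$, or use their initial time if it is later. By \eqref{moments},
\begin{equation}\label{recent}
\|\Pi^\perp(Y(s)-\Xi(s))\|_4\le C\sqrt{\eta\e},\qquad
\big\|\Pi^\perp\big(\Gamma_t(s)-1_{\{s-t<\eta\}}S(s-t)\delta b(t)\big)\big\|_4\le C\sqrt\eta.
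\end{equation}
Consequently,
\begin{equation}\label{tail}
\rho_\Pi^E(s)\le C\big(\eta\e+|E\cap[s-\eta,s]|\big).
\end{equation}
Thus $\int_0^T\rho_\Pi^E\,ds\le C\eta\e$. Together with \eqref{rho}, this gives $|\ell_\Pi(\sP\bZ^E)|\le C\sqrt\eta\,\e$.

In $\E[\bL_T\sP\bZ^E(T)]$, replace $Y(T)$ and $\Gamma_t(T)$ by their approximations in \eqref{recent}, and $\bL_T$ by $\bL_T^\eta$. By \eqref{early} and \eqref{recent}, the total error is at most $C\sqrt\eta\,\e$. What remains is zero: conditionally at time $T-\eta$, the first entry has mean zero by It\^o's isometry, and $\Xi(T)\otimes\tilde\Xi(T)$ has mean zero by independence. Hence, uniformly in $(u,E)$,
\begin{equation}\label{high}
|\cQ_\Pi(\sP\bZ^E)|\le C\sqrt\eta\,\e.
\end{equation}

Now take any controls $u_n$ and sets $E_n$ with $\e_n=|E_n|\to0$. By \eqref{force}, the forcings $(F^{E_n},G^{E_n})/\e_n$ are bounded in $L^2$ over time and probability. They are supported in $E_n$, so they converge weakly to zero. By \eqref{N} and \eqref{rank}, $\cQ_\Pi((\id-\sP)\bN)$ is a fixed bounded linear functional of the forcing. Therefore $\cQ_\Pi((\id-\sP)\bN^{E_n})=o(\e_n)$. The error in Proposition \ref{reduce} is at most $C\e_n(\int_{E_n}\kappa^2dt)^{1/2}=o(\e_n)$. Corollary \ref{C1} and \eqref{high} now give
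\[
\limsup_n\e_n^{-1}|\cR(u_n,E_n)|\le C\sqrt\eta.
\]
Since $\eta$ is arbitrary, (iv) follows.

For (ii), $1_{E_\e}\delta b/\sqrt\e$ is weakly null for the same reason. Hence $y^\e(s)/\sqrt\e$ is weakly null in $L^2(\Omega;H)$ for each $s$. For almost every $s$, the operator $x\mapsto\E[\phi(s)\Pi x]$ is Hilbert--Schmidt, with squared norm $\E|\phi(s)\Pi|_{\rm HS}^2$. Its compactness and dominated convergence give $\int_0^T|\E[\phi\,\Pi y^\e]|^2ds=o(\e)$. The bound \eqref{tail} also holds for $\|\Pi^\perp y^\e(s)\|_4^2$, by the same proof. Therefore
\[
\frac1\e\int_0^T|\E[\phi\,\Pi^\perp y^\e]|^2ds\le C\eta\int_0^T\|\phi\|_2^2ds+C\sup_t\int_t^{(t+\eta)\wedge T}\|\phi\|_2^2ds.
\]
The right side tends to zero with $\eta$.
\end{proof}

\subsection{Self-Adjoint Generators}

\begin{proof}[Proof of the upper bound in Theorem \ref{T3}]
Let $n=n(\e)$ and let $\Pi$ project onto the span of $g_1,\dots,g_n$. We estimate the terms of \eqref{master}. The mild equations give
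\[
\|\Pi^\perp Y^I(s)\|_4^2\le C\int_0^se^{-2\lambda_{n+1}(s-r)}(\e+1_I(r))dr,\qquad
\|\Pi^\perp\Gamma_t(s)\|_4^2\le C\big(e^{-2\lambda_{n+1}(s-t)}+\lambda_{n+1}^{-1}\big).
\]
Hence $\rho_{\Pi,\e}(s)\le C/\lambda_{n+1}$ for all $s$. By the maximality of $n$,
\[
\lambda_{n+1}^{-1}<(\e\Sigma_{n+1})^{1/2}\le(2\e\Sigma_n)^{1/2}.
\]
Since also $\Sigma_n\ge1/\lambda_1$, it suffices to bound the last term of \eqref{master} by $C(\e\Sigma_n)^{1/2}$. We treat $(\Pi\otimes\id)\bN$. The argument for $(\Pi^\perp\otimes\Pi)\bN$ is the same in the second factor.

Put $B=(-A)^{1/2}\Pi$. Then $\int_0^\infty|(B\otimes\id)\bS(r)z|^2dr\le\frac12|z|^2$ for $z\in\cH$. By \eqref{Nsum}, It\^o's isometry and Fubini's theorem, $\int_0^T\|(B\otimes\id)\bN\|_2^2ds\le C\e$. As $|(-A)^{-1/2}\Pi|_{\rm HS}^2=\Sigma_n$, \eqref{HS} yields
\[
|\ell_\Pi((\Pi\otimes\id)\bN)|\le C(\e\Sigma_n)^{1/2}.
\]

For the terminal term let $\eta_l=2^{-l}T$, $l\ge1$. Splitting \eqref{Nsum} over the intervals $[T-2\eta_l,T-\eta_l]$ gives $\bN(T)=\sum_l\bS(\eta_l)(\mathbf D_l+\mathbf M_l)$. The drift and martingale parts satisfy
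\[
\|\mathbf D_l\|_2\le C\eta_l\sqrt\e,\qquad\|\mathbf M_l\|_2\le C\sqrt{\eta_l\e}.
\]
Moreover, $\mathbf M_l$ has conditional mean zero at time $T-2\eta_l$, so in its contribution we may replace $\bL_T$ by $\bL_T-\bL_T^{2\eta_l}$. By \eqref{HS} and \eqref{early},
\[
\big|\E[\bL_T(\Pi\otimes\id)\bN(T)]\big|\le C\sqrt\e\sum_l\eta_l|\Pi S(\eta_l)|_{\rm HS}\le C\sqrt\e\int_0^T|\Pi S(r)|_{\rm HS}\,dr\le C(\e\Sigma_n)^{1/2}.
\]
We used that $|\Pi S(r)|_{\rm HS}$ decreases and that its square has integral $\Sigma_n/2$ over $(0,\infty)$. Multiplying \eqref{master} by $\e/T$ completes the proof.
\end{proof}

\section{Examples}

Both examples have $X_0=0$ and $h=0$. They use only the Brownian motion $w=w_1$, so $be_k=0$ for $k>1$.

\subsection{A Second Lions Derivative That Acts at First Order}

The state has three components. The first records the increments of $w$ over all dyadic intervals. The second receives the spike. The optimal control multiplies each coordinate of the second component by an odd function of the matching increment and feeds the product into the third. In this way a centred perturbation of size $\sqrt\e$ produces a mean of size $\sqrt\e$.

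\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1: construction.} For $k\ge1$ let $\mathcal D_k$ be the partition of $[0,\tau/2)$ into half-open intervals of length $2^{-k}\tau$. Put $\mathcal D=\bigcup_k\mathcal D_k$ and $K=\ell^2(\mathcal D)$, with basis $(\mathbf e_J)$.

Since $S(\tau)$ is not compact, the spectral theorem for $S(\tau)^*S(\tau)$ provides an infinite-dimensional closed subspace on which $S(\tau)$ is bounded below. Hence there are bounded operators $V_0:K^3\to H$ and $\Theta_0:H\to K^3$ with $\Theta_0S(\tau)V_0=\id$. For $t\le\tau$ put
\[
V(t)=S(t)V_0,\qquad\Theta(t)=(\Theta_1,\Theta_2,\Theta_3)(t)=\Theta_0S(\tau-t),
\]
and let both vanish for $t>\tau$. For $r\le t\le\tau$,
\begin{equation}\label{transfer}
S(t-r)V(r)=V(t),\qquad\Theta(t)V(t)=\id.
\end{equation}

Let $U=\{v\in K:|v|\le1\}\times[-1,1]^{\mathcal D}$, with the product topology. The second component $\sigma$ acts on $K$ by coordinatewise multiplication. Let $\chi(z)=z(1+|z|^2)^{-1/2}$ on $K$. For $u=(v,\sigma)$ define
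\begin{align*}
a(t,x,u)&=1_{[\tau/2,\tau]}(t)\,V(t)\big(0,\,0,\,\sigma\chi(\Theta_2(t)x)\big),\\
b(t,u)e_1&=V(t)\Big(\sum_{J\ni t}|J|^{1/2}\mathbf e_J,\ v,\ 0\Big),\\
f(t,x,\mu,u)&=|v|^2+\sum_{J\in\mathcal D}|J|^5\Big(\sigma_J-\sin\frac{(\Theta_1(t)x)_J}{|J|}\Big)^2+\theta\,\frac{120e}{\tau^3}\Big|\int_H\chi(\Theta_3(t)x')\mu(dx')\Big|^2.
\end{align*}
The map $\chi$ is bounded and has bounded derivatives of all orders. We have $\sum_{J\ni t}|J|\le\tau$. The $x$-derivatives of order at most three of the $J$-th summand in $f$ are $O(|J|^2)$, and $\sum_J|J|^2<\infty$. So {\bf (A)} holds.

By \eqref{transfer}, the state of any control is $V(t)(x_1,x_2,x_3)(t)$ on $[0,\tau]$, where
\[
x_{1,J}(t)=|J|^{1/2}\int_{J\cap[0,t]}dw,\qquad x_2(t)=\int_0^tv\,dw,\qquad x_3(t)=\int_0^t1_{[\tau/2,\tau]}\,\sigma\chi(x_2)\,dr.
\]
Let $\bar u=(0,\bar\sigma)$, with $\bar\sigma_J(t)=\sin(x_{1,J}(t)/|J|)$ for $t\le\tau$ and $\bar\sigma(t)=0$ afterwards.

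\emph{Step 2: proof of (a).} Under $\bar u$ we have $x_2=x_3=0$ and $\cJ(\bar u)=0$. For $\theta=1$ the running cost is nonnegative. Since $x_1$ does not depend on the control, zero cost forces $u=\bar u$ almost everywhere.

Along $(X,\bar u)$, the functions $f,f_x,f_\mu,f_{x\mu},f_{y\mu}$ vanish and $f_{xx}$ does not depend on $\theta$. Thus $p=q=0$, and $\Lambda(s)=f_{xx}(s)$ depends on its arguments only through $\Theta_1(s)$. For $t\le s\le\tau$ and $\zeta=V(t)(0,v,0)$, \eqref{transfer} gives $\Theta_1(s)\Phi(s,t)\zeta=0$. By \eqref{P}, $\langle P(t)\zeta,\zeta\rangle=0$. Hence
\begin{equation}\label{Gex}
\cG(t,(v,\sigma))=|v|^2+\sum_J|J|^5(\sigma_J-\bar\sigma_J(t))^2,
\end{equation}
which completes (a).

\emph{Step 3: the remainder.} Let $u=(v(\cdot),\bar\sigma)$ with $v$ deterministic. Let $E\subset[0,\tau/2]$ have measure $\e$, and put $\zeta=\int_Ev\,dw$. For $s\in[\tau/2,\tau]$ the process $\bar\sigma$ is constant, with $\bar\sigma_J=\sin\gamma_J$ and $\gamma_J=|J|^{-1/2}\int_Jdw$ standard normal. The state of $u^E$ then has $x_2(s)=\zeta$ and $x_3(s)=(s-\tau/2)\bar\sigma\chi(\zeta)$. Gaussian integration by parts gives
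\[
\E[\zeta_J\sin\gamma_J]=e^{-1/2}|J|^{-1/2}\int_{E\cap J}v_J\,dt.
\]
Therefore
\[
|\E[\bar\sigma\zeta]|^2=e^{-1}\nu(E),\qquad\text{where}\quad\nu(E)=\sum_{J\in\mathcal D}\frac1{|J|}\Big(\int_{E\cap J}v_J\,dt\Big)^2\le\e.
\]
Since $|\chi(z)-z|\le|z|^3$ and $\E|\zeta|^3\le C\e^{3/2}$, we have $\E\chi(x_3(s))=(s-\tau/2)\E[\bar\sigma\zeta]+O(\e^{3/2})$. Using \eqref{Gex} and $\int_{\tau/2}^\tau(s-\tau/2)^2ds=\tau^3/24$, we obtain, uniformly in $v$ and $E$,
\begin{equation}\label{Rex}
\cR(u,E)=5\theta\,\nu(E)+O(\e^2).
\end{equation}
The first variation satisfies $\Theta_3(s)y^\e(s)=(s-\tau/2)\bar\sigma\zeta$ on $[\tau/2,\tau]$. As $\Theta_3$ is bounded,
\begin{equation}\label{yex}
\int_0^T|\E y^\e(s)|^2ds\ge c\,\nu(E).
\end{equation}

\emph{Step 4: proof of (b).} The maximal intervals $J\in\mathcal D$ with $|J|\le\inf J-t_0$ partition $(t_0,\tau/2)$. Let $v=\mathbf e_J$ on each of them and $v=0$ elsewhere. Those that meet $(t_0,t_0+\e/2]$ are contained in $E_\e$, and each contributes $|J|$ to $\nu(E_\e)$. So $\nu(E_\e)\ge\e/2$, and (b) follows from \eqref{Gex}--\eqref{yex}.

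\emph{Step 5: proof of (c).} The numbers $d_k=\min\{1,\psi(2^{3-k}\tau)+2^{-k/2}\}$ decrease to zero. Put $c_k=(d_k-d_{k+1})^{1/2}$ and
\[
v(t)=\sum_kc_k\sum_{J\in\mathcal D_k}1_J(t)\mathbf e_J,
\]
so that $|v|\le1$. Let $I\subset[0,\tau/2]$ be an interval of length $\e$, and choose $k$ with $\e/8<2^{-k}\tau\le\e/4$. For each $j\ge k$, the members of $\mathcal D_j$ contained in $I$ cover at least half of $I$. Hence, for small $\e$,
\[
\nu(I)\ge\frac\e2\sum_{j\ge k}c_j^2=\frac\e2d_k\ge\frac\e2\Big(\psi(\e)+\sqrt{\frac{\e}{8\tau}}\Big).
\]
The last term absorbs the error in \eqref{Rex}.
\end{proof}

\begin{remark}\label{rem-norm}
The coefficients above are jointly continuous in $(x,\mu,u)$. The derivative $a_x$ contains the multiplication operator $\sigma$. As is usual for multiplicative controls, it is continuous in the control for the strong operator topology only, and $a_x(t)$ need not be Bochner measurable in $\mathcal L(H)$. Assumption {\bf (A)} permits this. We do not claim (b) under an additional hypothesis of norm continuity.

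The absence of a rate does persist under norm continuity in the control. Given $\psi$, let $\sigma$ act on the coordinate $J\in\mathcal D_k$ by $\alpha_k\sigma_J$, where $\alpha_k=\sqrt2\,d_k^{1/4}\to0$. Then all the derivatives in {\bf (A)} are norm continuous in $u$. Replace $c_k$ by $c_k/\alpha_k$ in Step 5, which is allowed because $\sum_k(d_k-d_{k+1})d_k^{-1/2}\le2$. This leaves $\E[\bar\sigma\zeta]$ unchanged, so (c) holds for this $\psi$.
\end{remark}

\subsection{The Parabolic Lower Bound}

This example has no dependence on the law. The order $r_A$ is therefore sharp for ordinary controlled SPDEs as well.

\begin{proof}[End of the proof of Theorem \ref{T3}]
Let $U=\{0,g_1,g_2,\dots\}\times\{0,1\}^{\mathbb N}$. For $u=(v,\sigma)$ put
\[
a=0,\qquad be_1=v,\qquad f(x,u)=\frac{\sum_i\sigma_i\langle x,g_i\rangle^2}{1+|x|^2}.
\]
Assumption {\bf (A)} holds. Every control $\bar u=(0,\sigma(\cdot))$ is optimal, with $X=0$, $p=q=0$ and $\Lambda=2\operatorname{diag}(\sigma)$.

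Let $n=n(\e)$. Assign an index $i(I)\le n$ to each $I\in\mathcal I_\e$, and let $u=(g_{i(I)},\sigma)$ on $I$. Put
\[
y_{I,i}(s)=\int_{I\cap[0,s]}e^{-\lambda_i(s-r)}dw(r),\qquad m_{I,i}(s)=\E y_{I,i}(s)^2\le\e,\qquad
Z_i=\sum_{I:\,i(I)=i}(y_{I,i}^2-m_{I,i}).
\]
For $i=i(I)$, the state of $u^I$ is $y_{I,i}g_i$. So $\cJ(u^I)=\E\int_0^T\sigma_iy_{I,i}^2ds+O(\e^2)$, while \eqref{P} gives $\E\int_I\cG\,dt=\E\int_0^T\sigma_im_{I,i}\,ds$. The processes $Z_i$ are centred, continuous and adapted, and they do not depend on $\sigma$. We may therefore choose $\sigma_i=1_{\{Z_i>0\}}$, which yields
\begin{equation}\label{lower}
\sum_I\cR(u,I)=\frac12\sum_{i\le n}\int_0^T\E|Z_i(s)|ds+O(\e).
\end{equation}

To find a good assignment, draw the $i(I)$ independently on an auxiliary space, with probabilities $\pi_i=(\lambda_i\Sigma_n)^{-1}$. Let $\E'$ be the joint expectation. Then $Z_i(s)$ is a sum of independent centred variables, and the Gaussian moments give
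\[
M:=\E'Z_i(s)^2=2\pi_i\sum_Im_{I,i}^2,\qquad
\E'Z_i(s)^4\le3M^2+60\pi_i\sum_Im_{I,i}^4\le3M^2+30\e^2M.
\]
Let $s\ge T/2$ and $\e\le T/4$. The definition of $n$ implies $\e\lambda_i\le1$. Counting backwards from $s$, the $l$-th complete interval has $m_{I,i}(s)\ge\e e^{-2\lambda_i(l+1)\e}$. Summing the geometric series gives $\sum_Im_{I,i}^2\ge c\e/\lambda_i$, with $c$ depending only on $\lambda_1T$. Using the definition of $n$ again,
\[
M\ge\frac{c\,\e}{\lambda_i^2\Sigma_n}\ge c\,\e^2.
\]
Thus $\E'Z_i(s)^4\le CM^2$, and H\"older's inequality gives
\[
\E'|Z_i(s)|\ge\frac{M^{3/2}}{(\E'Z_i(s)^4)^{1/2}}\ge c\sqrt M\ge\frac c{\lambda_i}\sqrt{\frac\e{\Sigma_n}}.
\]
Sum over $i\le n$ and integrate over $s\in[T/2,T]$. For some deterministic assignment, the right side of \eqref{lower} is then at least $c(\e\Sigma_n)^{1/2}-C\e$. Multiplication by $\e/T$ proves the lower bound.

For the Dirichlet Laplacian, Weyl's law gives $\lambda_i\asymp i^{2/d}$. If $d=1$, then $\Sigma_n\asymp1$. If $d=2$, then $n^2\log n\asymp1/\e$ and $\Sigma_n\asymp\log(1/\e)$. If $d\ge3$, then $n\asymp\e^{-d/(d+2)}$ and $\Sigma_n\asymp\e^{-(d-2)/(d+2)}$. These give the three stated orders.
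\end{proof}

\begin{remark}
The optimal control used above depends on $\e$. If $\Sigma_n\to\infty$, as for the Laplacian with $d\ge2$, a single optimal control attains the order along a sequence. Choose $\e_j\to0$ so that $n_j=n(\e_j)$ satisfies $\Sigma_{n_j}\ge2\Sigma_{n_{j-1}}$. At stage $j$, replace $g_{i(I)}$ by $0$ whenever $i(I)\le n_{j-1}$. This loses at most half of the lower bound. Stage $j$ now involves only the coordinates $\sigma_i$ with $n_{j-1}<i\le n_j$, so one $\bar u$ serves all stages.
\end{remark}

\end{document}
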